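# Optimal Gradient-Type Methods for Decentralized Saddle-Point Problems with Two-Sided Polyak–Łojasiewicz Condition and Three Condition Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sum-type saddle-point problems with the two-sided Polyak–Łojasiewicz condition (PL-condition) over time-varying networks. Such a problem has condition numbers $\kappa_x,\kappa_y$ for the two players and $\kappa_{xy}=L_{xy}^2/(\mu_x\mu_y)$ for their coupling. For $L_{xy}^2\le L_{xx}L_{yy}$, we show that its deterministic gradient complexity is
$$\Theta\Big(\big(\kappa_x+\kappa_y+\min\{\kappa_x\kappa_y,\ \kappa_x\kappa_{xy},\ \kappa_y\kappa_{xy}\}\big)\log\tfrac1\varepsilon\Big).$$
The first part of the paper attains this rate by a single-loop decentralized method that tolerates inexact gradients. The second part proves the matching lower bound, together with a matching communication lower bound for zero-respecting methods.

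## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\Big\{\phi(x,y)=\frac1n\sum_{i=1}^n\phi_i(x,y)\Big\},\tag{1}$$
where $\phi_i$ is known only to node $i$ of a network whose edges change over time. Instead of convexity and concavity, we assume that $\phi(\cdot,y)$ and $-\phi(x,\cdot)$ satisfy the PL-condition with constants $\mu_x$ and $\mu_y$. Robust least squares and imitation learning for linear-quadratic control are standard examples [2, 3].

The block Lipschitz constants of $\nabla\phi$ give three scale-invariant condition numbers,
$$\kappa_x=\frac{L_{xx}}{\mu_x},\qquad \kappa_y=\frac{L_{yy}}{\mu_y},\qquad \kappa_{xy}=\frac{L_{xy}^2}{\mu_x\mu_y}.$$

Kuruzov, Alkousa, Stonyakin and Gasnikov [1, Theorems 4.2 and 4.5] solve (1) by multi-step gradient descent ascent with a consensus procedure. With $L_{xx}+L_{xy}^2/\mu_y$ as the smoothness constant of $\max_y\phi$, their method takes
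$$O\big(\kappa_y(\kappa_x+\kappa_{xy})\log^2(1/\varepsilon)\big)$$
gradient steps. Its communication cost has a third logarithm. Their analysis also assumes that the local subproblems have common solutions.

We remove this assumption and the extra logarithms, and replace the leading factor by
$$K=K_0+\kappa_{xy},\qquad K_0=\kappa_x+\kappa_y+\min\{\kappa_x\kappa_y,\ \kappa_x\kappa_{xy},\ \kappa_y\kappa_{xy}\}.\tag{2}$$
We then show that the factor $K_0$ is necessary. Note that $K\le2K_0$ whenever $L_{xy}^2\le L_{xx}L_{yy}$.

### 1.1. Related works

Most results use one Lipschitz constant $L$ for all blocks. Alternating descent ascent then needs $O(L^3\mu_x^{-1}\mu_y^{-2}\log(1/\varepsilon))$ gradients [3]. Decentralized variants on fixed graphs have the same cubic dependence [4]. Catalyst [5] and the smoothing technique of [6, 7] lower the factor to $L^2/(\mu_x\mu_y)$; see [8] and [9, Table 94] for smoothing under the two-sided condition. After the best rescaling of the variables, this factor is of order $\kappa_x\kappa_y+\kappa_{xy}$.

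Rankawat et al. [10] treat the coupling separately. In our notation they obtain $O(\kappa(\kappa+\kappa_{xy})\log^2(1/\varepsilon))$, where $\kappa=\kappa_x=\kappa_y$.

The lower bound $\Omega(\kappa\log(1/\varepsilon))$ for PL minimization is due to Yue, Fang and Lin [11], and it was extended to fixed networks in [12]. Pan and Li [13] settled the nonconvex–PL case by inserting rescaled PL chains into the chain of Carmon et al. [14]. We use this composition idea. Here, however, the PL-condition must hold for both players, and $L_{xy}$ may be much smaller than the other constants.

### 1.2. Our contributions

- We give a method that takes $O(K\log(1/\varepsilon))$ gradient steps (Theorem 3.2). Its number of communication rounds per step does not depend on $\varepsilon$.
- We prove that $\Omega(K_0\log(1/\varepsilon))$ gradient steps and $\Omega(\frac\tau\lambda K_0\log(1/\varepsilon))$ rounds are necessary (Theorem 4.1). Here $\tau,\lambda$ are the network parameters of Section 2.2.

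The table gives the polynomial factors in the gradient complexity for $\kappa_x=\kappa_y=\kappa$.

| Coupling | Upper bounds [1, 5, 8–10] | Lower bound [11] | This paper (both bounds) |
|---|---|---|---|
| $0<\kappa_{xy}\le1$ | $\kappa^2$ | $\kappa$ | $\kappa$ |
| $1\le\kappa_{xy}\le\kappa$ | $\kappa^2$ | $\kappa$ | $\kappa\,\kappa_{xy}$ |
| $\kappa\le\kappa_{xy}\le\kappa^2$ | $\kappa^2$ | $\kappa$ | $\kappa^2$ |

Thus weak coupling saves a factor of up to $\kappa$. The full cost $\kappa^2$ appears already at $\kappa_{xy}=\kappa$, far below the value $\kappa_{xy}=\kappa^2$ that corresponds to a common Lipschitz constant.

## 2. Fundamentals and assumptions

Norms are Euclidean or Frobenius. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Assumption 2.1 (Lipschitz smoothness).** For all arguments,
$$\|\nabla_x\phi(x_1,y_1)-\nabla_x\phi(x_2,y_2)\|\le L_{xx}\|x_1-x_2\|+L_{xy}\|y_1-y_2\|,$$
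$$\|\nabla_y\phi(x_1,y_1)-\nabla_y\phi(x_2,y_2)\|\le L_{xy}\|x_1-x_2\|+L_{yy}\|y_1-y_2\|.$$
Each $\phi_i$ satisfies the same inequalities with the constants multiplied by $H\ge1$.

With the averaged constants of [1], one can take $H\le n$.

**Assumption 2.2 (two-sided PL-condition).** For all $x,y$,
$$\|\nabla_x\phi\|^2\ge2\mu_x\big(\phi-\inf\phi(\cdot,y)\big),\qquad \|\nabla_y\phi\|^2\ge2\mu_y\big(\sup\phi(x,\cdot)-\phi\big),$$
where $0<\mu_x\le L_{xx}$ and $0<\mu_y\le L_{yy}$.

A smooth $\mu$-PL function $h$ attains its minimum and has quadratic growth [15]:
$$h(x)-\min h\ge\tfrac\mu2\operatorname{dist}(x,\arg\min h)^2.\tag{3}$$

Put $f(x)=\max_y\phi(x,y)$ and $f^*=\inf f$. We measure accuracy by
$$\operatorname{Gap}(x,y)=f(x)-\min\phi(\cdot,y).$$
It dominates both errors bounded in [1], namely $f(x)-f^*$ and $f(x)-\phi(x,y)$. We write $\Delta$ for an upper bound on the value at the starting point of
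$$\operatorname{Gap}+\frac1n\sum_i\Big(\frac{\|\nabla_x(\phi_i-\phi)\|^2}{\mu_x}+\frac{\|\nabla_y(\phi_i-\phi)\|^2}{\mu_y}\Big).$$

The next lemma is the block form of facts from [2, 3].

**Lemma 2.3.** *The function $f$ is $\mu_x$-PL and $(L_{xx}+L_{xy}^2/\mu_y)$-smooth. Moreover, $\nabla f(x)=\nabla_x\phi(x,y^*)$ for every maximizer $y^*$ of $\phi(x,\cdot)$, and*
$$\|\nabla f(x)-\nabla_x\phi(x,y)\|\le(L_{xy}/\mu_y)\|\nabla_y\phi(x,y)\|.$$

*Proof.* The PL-condition in $y$ gives $0\le f(x')-\phi(x',y^*)\le L_{xy}^2\|x'-x\|^2/(2\mu_y)$. This yields the gradient formula and the smoothness. The PL-condition for $f$ follows from $\min\phi(\cdot,y^*)\le f^*$. For the last claim, take the maximizer nearest to $y$ and use (3). ∎

### 2.1. Inexact gradient oracle

In one gradient step, every node evaluates an approximation of $\nabla\phi_i$ at one point. We assume that the squared errors, summed over the nodes, have expectation at most $\delta^2$. This covers the $(\delta,\sigma^2)$-biased oracle of [1], with $\delta^2+\sigma^2$ in place of $\delta^2$.

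### 2.2. Consensus procedure

Row $i$ of a matrix $\mathbf X$ is stored at node $i$. The matrix $\overline{\mathbf X}$ has all rows equal to the average row. We use the network model of [1].

**Assumption 2.4.** The mixing matrix $\mathbf W^k$ of round $k$ is doubly stochastic, and its off-diagonal entries vanish outside the current edges. For some integer $\tau\ge1$ and some $\lambda\in(0,1)$,
$$\|\mathbf W^{k+\tau-1}\cdots\mathbf W^k\mathbf X-\overline{\mathbf X}\|\le(1-\lambda)\|\mathbf X-\overline{\mathbf X}\|\quad\text{for all }k,\mathbf X.$$

The procedure $\operatorname{Consensus}(\mathbf X,T)$ applies the next $T$ mixing matrices. It preserves $\overline{\mathbf X}$ and contracts $\mathbf X-\overline{\mathbf X}$ by the factor $(1-\lambda)^{\lfloor T/\tau\rfloor}$.

## 3. Algorithm for distributed PL–PL saddle-point problems

Rescale $x$ and $y$ so that $\mu_x=\mu_y=1$. The gap is symmetric in the players, so we may assume $\kappa_x\ge\kappa_y$. Put $a=\kappa_x$, $b=\kappa_y$ and $s=\max\{1,\kappa_{xy}\}$. We define a state $\omega$, local operators $\mathcal F_i$ and block weights $\Gamma$ in two cases.

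- **Case $s\le a$.** Let $\omega=(x,y)$, $\mathcal F_i=(\nabla_x\phi_i,-\nabla_y\phi_i)$ and $\Gamma=\operatorname{diag}(1,2s)$.
- **Case $s>a$.** Let $\omega=(x,y,z)$ and $\psi_i=\phi_i+a\|x-z\|^2$. Let $\mathcal F_i=(\nabla_x\psi_i,-\nabla_y\psi_i,\nabla_z\psi_i)$ and $\Gamma=\operatorname{diag}(10s/a,\,5a,\,1)$. We start from $z^0=x^0$.

Write $\mathcal F,\psi$ for the averages over $i$, and $\|v\|_\Gamma^2=\langle v,\Gamma v\rangle$. In both cases,
$$\operatorname{Gap}(x,y)\le\tfrac12\|\nabla\phi(x,y)\|^2\le\|\mathcal F(\omega)\|_\Gamma^2.\tag{4}$$

The method combines these operators with gradient tracking [16] and multi-round consensus [17]. Row $i$ of $\boldsymbol\Omega^k$ is the state $\omega_i^k$. Row $i$ of $\widetilde{\mathbf F}^k$ is the inexact value of $\mathcal F_i(\omega_i^k)$.

> **Algorithm 1.** Weighted gradient descent ascent with tracking and consensus.
>
> **Require:** starting state $\omega^0$, step size $\gamma$, integers $T,N$.
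>
> 1. Set all rows of $\boldsymbol\Omega^0$ to $\omega^0$, and set $\mathbf S^0=\operatorname{Consensus}(\widetilde{\mathbf F}^0,T)$.
> 2. For $k=0,\dots,2N-1$:
>    - $\boldsymbol\Omega^{k+1}=\operatorname{Consensus}(\boldsymbol\Omega^k-\gamma\mathbf S^k\Gamma,\,T)$,
>    - $\mathbf S^{k+1}=\operatorname{Consensus}(\mathbf S^k+\widetilde{\mathbf F}^{k+1}-\widetilde{\mathbf F}^k,\,T)$.

The Lyapunov functions below come from [3] and from [6, 7]. The improvement comes from the weights and from the choice between the two cases.

**Lemma 3.1.** *There is a differentiable $V\ge0$ with $V(\omega^0)\le3\operatorname{Gap}(x^0,y^0)$ such that:*

*(a) $V+\|\nabla V\|_\Gamma^2+\|\mathcal F\|_\Gamma^2\le C\langle\nabla V,\Gamma\mathcal F\rangle$;*

*(b) $V(\omega+\Gamma v)\le V(\omega)+\langle\nabla V(\omega),\Gamma v\rangle+CK\|v\|_\Gamma^2$;*

*(c) $\|\mathcal F(\omega+\Gamma v)-\mathcal F(\omega)\|_\Gamma\le CK\|v\|_\Gamma$, and the same holds for $\mathcal F_i$ with $CHK$.*

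*Proof.* **Case $s\le a$.** Here $a+sb\le CK$. Take $V=(f-f^*)+(f-\phi)$, and write $g=\nabla_x\phi$, $h=\nabla_y\phi$. Lemma 2.3 gives $\|\nabla f-g\|^2\le s\|h\|^2$, so
$$\langle\nabla V,\Gamma\mathcal F\rangle=\|\nabla f\|^2-\|\nabla f-g\|^2+2s\|h\|^2\ge\|\nabla f\|^2+s\|h\|^2.$$
Since $2V\le\|\nabla f\|^2+\|h\|^2$, part (a) follows. After weighting by $\Gamma$, all block Lipschitz constants of $\nabla\phi$ and $\nabla f$ are $O(a+sb)$. This gives (b) and (c).

**Case $s>a$.** Here $ab+s\le K$. Define
$$D(y,z)=\min_x\psi,\qquad E(z)=\min_x\{f(x)+a\|x-z\|^2\},$$
$$V=(E-f^*)+(E-D)+(\psi-D).$$
Both minimized functions are $a$-strongly convex. Call their minimizers $\hat x$ and $\bar x$, respectively. Write $\nabla\psi=(g,h,k)$ and
$$\hat h=\nabla_yD=\nabla_y\phi(\hat x,y),\qquad \hat k=\nabla_zD=2a(z-\hat x),\qquad \bar k=\nabla E=2a(z-\bar x)=\nabla f(\bar x).$$

Strong convexity gives $\|x-\hat x\|\le\|g\|/a$ and
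$$\|h-\hat h\|^2\le s\|g\|^2/a^2,\qquad\|k-\hat k\|\le2\|g\|,\qquad\psi-D\le\|g\|^2/(2a).$$
Since $E\ge\psi(\bar x,y,z)$, we also have
$$\tfrac a2\|\bar x-\hat x\|^2\le E-D\le f(\hat x)-\phi(\hat x,y)\le\tfrac12\|\hat h\|^2.$$
Hence $\|\bar k-\hat k\|^2\le4a\|\hat h\|^2$. The PL-condition for $f$ gives $E-f^*\le\|\bar k\|^2$. Therefore
$$\begin{aligned}\langle\nabla V,\Gamma\mathcal F\rangle&=\tfrac{10s}a\|g\|^2+5a\big(\|\hat h\|^2-\|h-\hat h\|^2\big)+\|\bar k+k-\hat k\|^2-\|\bar k-\hat k\|^2\\&\ge\tfrac sa\|g\|^2+a\|\hat h\|^2+\tfrac12\|\bar k\|^2.\end{aligned}$$
Together with the preceding bounds, this proves (a).

For (b), note that
$$D(y',z')\ge\psi(\hat x,y',z')-\|\nabla_x\psi(\hat x,y',z')\|^2/(2a).$$
Thus each of $-D$, $E$ and $\psi$ exceeds its linearization by at most
$$C\big(a\|x'-x\|^2+(b+s/a)\|y'-y\|^2+a\|z'-z\|^2\big).$$
After weighting, these coefficients and the block Lipschitz constants of $\nabla\psi$ are $O(ab+s)$. This gives (b) and (c).

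In both cases, each bracket of $V$ is nonnegative and is at most $\operatorname{Gap}(x^0,y^0)$ at $\omega^0$. ∎

**Theorem 3.2.** *Let Assumptions 2.1, 2.2 and 2.4 hold, and let $\varepsilon\le\Delta$. For suitable absolute constants, take*
$$\gamma=\frac cK,\qquad T=\tau\Big\lceil\frac{\ln(CH^2)}\lambda\Big\rceil,\qquad N=\Big\lceil CK\ln\frac{2\Delta}\varepsilon\Big\rceil.$$
*Then Algorithm 1 makes $O(N)$ gradient steps and $O(NT)$ communication rounds, and*
$$\frac1{nN}\sum_{k=N}^{2N-1}\sum_{i=1}^n\mathbb E\operatorname{Gap}(x_i^k,y_i^k)\le\varepsilon+C\bar\delta^2,\qquad\bar\delta^2=\Big(\frac{\Gamma_x}{\mu_x}+\frac{\Gamma_y}{\mu_y}\Big)\frac{\delta^2}n.$$
*Here $\Gamma_x,\Gamma_y$ are the first two weights, and $\mu_x,\mu_y,\delta$ refer to the original variables.*

*Proof.* Let $|\mathbf A|$ be the root mean square of the $\Gamma$-norms of the rows of $\mathbf A$. Let $\bar\omega^k$ be the average state, and put
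$$p_k=\gamma^{-1}\big|(\boldsymbol\Omega^k-\overline{\boldsymbol\Omega}^k)\Gamma^{-1}\big|,\qquad q_k=|\mathbf S^k-\overline{\mathbf S}^k|,\qquad Q_k=H(p_k+q_k).$$
Put also $F_k=\|\mathcal F(\bar\omega^k)\|_\Gamma$ and $V_k=V(\bar\omega^k)$. Let $\delta_k$ be the $|\cdot|$-norm of the oracle error, so that $\mathbb E\delta_k^2\le\bar\delta^2$.

The matrices $\mathbf S^k$ and $\widetilde{\mathbf F}^k$ have the same average. For small $\gamma K$, Lemma 3.1(c) therefore gives
$$\bar\omega^{k+1}=\bar\omega^k-\gamma\Gamma(\mathcal F(\bar\omega^k)+e_k),\qquad\|e_k\|_\Gamma\le Q_k+\delta_k.$$
Parts (a) and (b), with Young's inequality, yield
$$V_{k+1}\le V_k-c_1\gamma(V_k+F_k^2)+C_1\gamma(Q_k^2+\delta_k^2).$$

Let $\rho$ be the contraction factor of the consensus procedure. Then $p_{k+1}\le\rho(p_k+q_k)$ and
$$q_{k+1}\le\rho\big[q_k+H(p_{k+1}+p_k+F_k+\|e_k\|_\Gamma)+\delta_k+\delta_{k+1}\big].$$
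Hence $Q_{k+1}\le5\rho H^2(Q_k+F_k+\delta_k+\delta_{k+1})$. The choice of $T$ makes $\rho H^2$ a small constant. Consequently $W_k=V_k+3C_1\gamma Q_k^2$ satisfies
$$W_{k+1}\le W_k-c_2\gamma(W_k+F_k^2+Q_k^2)+C\gamma(\delta_k^2+\delta_{k+1}^2).\tag{5}$$

Since $p_0=0$, $\rho H\le1$ and $\gamma\|\Gamma\|_{\rm op}\le C$, we have $\mathbb EW_0\le C(\Delta+\bar\delta^2)$. By (5),
$$\mathbb EW_N\le Ce^{-c_2\gamma N}\Delta+C\bar\delta^2.$$
Summing (5) over $N\le k<2N$ bounds the mean of $\mathbb E(F_k^2+Q_k^2)$ by $\mathbb EW_N/(c_2\gamma N)+C\bar\delta^2$. Finally, (4) and Lemma 3.1(c) give
$$\frac1n\sum_i\operatorname{Gap}(x_i^k,y_i^k)\le2F_k^2+2Q_k^2.\qquad∎$$

**Remark 1.** For $\delta=0$, inequality (5) also gives $F_k^2+Q_k^2\le CKW_k$. So the gap averaged over the nodes is at most $\varepsilon$ at every iteration $k\ge CK\ln(2K\Delta/\varepsilon)$.

## 4. Lower bounds for distributed PL–PL saddle-point problems

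In this section gradients are exact and methods start at the origin. A decentralized method is *zero-respecting* if each node uses only coordinates that were nonzero in a gradient it computed or in a vector it received. This class contains all linear-span methods, including Algorithm 1 and the method of [1].

**Theorem 4.1.** *Fix the constants of Assumptions 2.1 and 2.2 with $\max\{\kappa_x,\kappa_y\}\ge C$, and let $\varepsilon\le c\Delta$.*

*(i) For every deterministic first-order method on a single machine, there is a finite-dimensional problem with these constants on which its first $cK_0\ln(\Delta/\varepsilon)$ iterates all have gap larger than $\varepsilon$.*

*(ii) For all $\tau\ge1$, $\lambda\le1/3$ and $N$, there are a network satisfying Assumption 2.4 and such a problem, with $H=1$, that have the following property. If a zero-respecting method reaches gap $\varepsilon$ at some node within $N$ gradient steps, then it has made at least $cK_0\ln(\Delta/\varepsilon)$ gradient steps and $c\frac\tau\lambda K_0\ln(\Delta/\varepsilon)$ communication rounds.*

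The idea is as follows. Each player faces an obstacle that only a hidden coordinate $\xi$ can remove permanently. To keep the PL-condition while $\xi$ is hidden, we give the player $m$ *switches*, each of which cancels the obstacle. The opponent can undo a switch by opening a *lock* of length $\ell$, and only this reveals the next switch. The coordinate $\xi$ comes after the last switch, so finding it costs order $m\ell$ steps. The switches require only $\kappa_x,\kappa_{xy}\gtrsim m$, and the locks only $\kappa_y\gtrsim\ell$.

From here on, the letters introduced in Section 3 are reused.

### 4.1. Building blocks

Fix two smooth functions with values in $[0,1]$.

- The function $\chi$ is even and nonincreasing on $[0,\infty)$. It equals $1$ on $[-1,1]$, vanishes outside $(-4,4)$, and has $|\chi'|\le1/2$.
- The function $\operatorname{step}$ is nondecreasing. It vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$.

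Put
$$\operatorname{ramp}(t)=\int_0^t\operatorname{step},\qquad\operatorname{sat}(t)=\int_0^t\chi,\qquad d_a(t)=t\chi(t/a).$$
Then $|d_a|\le4a$, $d_a'(0)=1$ and $-2\le d_a'\le1$.

Let $\theta>0$ be a small absolute constant, chosen last. The constants $c,C$ and $O(\cdot)$ do not depend on $\theta$, while $c_\theta,C_\theta$ may. Dots denote derivatives along a line. We often use the standard inequality
$$\|\nabla h\|^2\le2Lh\quad\text{for }L\text{-smooth }h\ge0.\tag{6}$$

**Locks.** A lock of even length $\ell\ge4$ is a vector $z=(z_0,z_1,\dots,z_\ell,\eta)$. Put $v_0=z_0$, $v_j=\ell z_j$ for $j\ge1$, and $e^2=\frac1\ell\sum_{j\ge1}(v_j-z_0)^2$. With $d=d_{a_0}$ for a small absolute constant $a_0$, define
$$M_j=\tfrac1\ell\big[(v_j-z_0)^2+2z_0^2\,d(v_j/z_0)\,\chi(8v_{j-1}/z_0)\big],$$
$$M(z)=\sum_{j=1}^\ell M_j+2z_0^2\,d(\eta/z_0)\big(1-\chi(8e^2/z_0^2)\big).$$
For $t\ge0$, let
$$G(z,t)=\big(z_0-\sqrt t\,\chi(z_0/\sqrt t)\big)^2+(\eta-z_0)^2+M(z),\qquad U(\eta,t)=\frac{(t-\eta_+^2)_+^2}t.$$
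These expressions are extended by continuity to $z_0=0$ and $t=0$. The stiff part $M$ is scaled by its owner's coordinate $z_0$ and does not involve $t$. This keeps $L_{xy}$ independent of $\ell$.

**Lemma 4.2.** *(a) The function $M$, and every sum of distinct $M_j$, is $C\ell$-smooth. Moreover,*
$$e^2/2\le M\le2e^2,\qquad e\le3\|\nabla_{z_1,\dots,z_\ell}M\|,\qquad|\partial_{z_0}M|+|\partial_\eta M|\le Ce.$$

*(b) For $w\in[0,1]$, the function $R=\theta^3G+wU$ satisfies $0\le R\le C_\theta\|\nabla_zR\|^2$.*

**Switches.** Let $m\ge2$, $u\in\mathbb R^m$ and $\bar u=mu$. Put $B(t)=\operatorname{ramp}(t)-\operatorname{ramp}(t-3)$. Then $0\le B\le3$, $0\le B'\le1$, $B'(0)=0$, and $B'=1$ on $[1,3]$. Define
$$p_k=1-\exp\Big(-\frac\theta{2m}\operatorname{ramp}(\bar u_k-1)\Big),\qquad w_k=p_k\prod_{j>k}(1-p_j),$$
$$g_k=\frac{\theta^3B(\bar u_{k+1}+2)\operatorname{step}(\bar u_k-2)}{mp_k},$$
with $g_k=0$ if $k=m$ or $\bar u_k\le2$. For $m$ locks $z=(z^1,\dots,z^m)$ and $A\ge0$, let $P(u,z,A)=A\pi(u)+R$, where
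$$\pi=\frac\theta m\sum_kB(\bar u_k)+\frac{\theta^3}mB(\bar u_1+2)+\sum_kg_kw_k,$$
$$R=\sum_k\big[\theta^3G(z^k,Aw_k)+(1-g_k)U(\eta_k,Aw_k)\big].$$

**Lemma 4.3.** *Write $A=\alpha^2$.*

*(a) We have $0\le\pi\le C\theta$, $R\ge0$ and $R+|\partial_\alpha R|^2\le C_\theta\|\nabla_zP\|^2$.*

*(b) For $|\alpha|\le C$, the second derivative of $P-\theta^3\sum_kM(z^k)$ is at most $C_\theta(m\|\dot u\|^2+\|\dot z\|^2+\dot\alpha^2)$ in absolute value.*

*(c) For $A>0$, we have $-C\theta\le\partial_AP\le1+C\theta$. If $\bar u_k\le1$, then $\partial_{u_k}P\ge0$.*

*(d) If $\min_k\bar u_k\ge-1$, $\bar u_m\le1$ and $\partial_AP\le1-\sqrt\theta$, then $\partial_{u_k}P\ge\theta^4A$ for some $k$.*

**A map with hidden zeros.** The last block keeps the best responses away from the obstacles. It is a smooth finite-dimensional analogue of the Lipschitz maps without approximate fixed points of Benyamini and Sternfeld [18]. Amplifying a tail is a familiar device in that subject [19].

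**Lemma 4.4.** *For every $q$ there is a smooth map $Z:\mathbb R^q\to\mathbb R^q$ with the following properties.*

*(a) We have $\|Z\|\le9$, and $Z=0$ for $\|\zeta\|\ge20$. The first two derivatives of $Z$ are bounded by $C$.*

*(b) If $|\zeta_q|\le1/2$, then $\|\zeta+Z(\zeta)\|\ge1/2$.*

*(c) If $\zeta_k=\dots=\zeta_q=0$, then $Z(\zeta)$ lies in the span of the first $k$ coordinates, and $DZ(\zeta)^\top$ preserves this span.*

The three lemmas are proved in Appendices A–C.

### 4.2. The hard function

The function consists of $J$ levels. At each level:

- the minimizing player owns $\zeta\in\mathbb R^q$, $\xi\in\mathbb R$, $u\in\mathbb R^m$, and $m'$ locks $z'$ of length $\ell'$;
- the maximizing player owns $\zeta'\in\mathbb R^q$, $\xi'\in\mathbb R$, $u'\in\mathbb R^{m'}$, and $m$ locks $z$ of length $\ell$.

Let $\Lambda=500$ and $\sigma(\zeta)=\chi(\|\zeta\|^2/\Lambda_1^2)\zeta$. For a parameter $\varrho\ge0$, put
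$$\begin{aligned}
r_0&=\xi+\chi(\varrho)\Big[\beta\chi(\xi/\beta)\chi(\|\zeta\|^2/400)+\frac\Lambda{2\beta}\chi(\xi)\langle Z(\zeta),\sigma(\zeta')\rangle\Big],\\
\gamma&=\chi(\varrho/4)\,\chi(\|\zeta\|^2/1600)\,\chi(4\xi')\,\chi(8\zeta'_q),\\
r&=r_0-\gamma\,(1-\operatorname{step}(\bar u_m))\,d_{\theta^5/m}(\xi),\\
\alpha&=\gamma\,s(r),\qquad s(r)=3\beta\operatorname{sat}(r/(3\beta)),\\
E&=\tfrac12\|\zeta\|^2+r^2+m\|u_-\|^2-P(u,z,\alpha^2),\\
F&=\zeta+\chi(\xi)(1+\xi/\beta)Z(\zeta),
\end{aligned}$$
where $u_-=\min\{u,0\}$ coordinatewise. Define $r_0',\gamma',r',\alpha',E',F'$ by exchanging primed and unprimed variables and parameters, and replacing $\Lambda$ by $-\Lambda$.

Choose the absolute constant $\Lambda_1$ large, and then $\beta$ large, so that three properties hold.

- The second term in the bracket of $r_0$ is at most $1$ in absolute value.
- We have $\partial_\xi r_0\in[1/3,2]$.
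- We have $\|\nabla^2_{\zeta\zeta}(r_0'^2)\|_{\rm op}\le C\Lambda^2/\beta^2+C\Lambda/\Lambda_1\le1/4$.

Note that $r=r_0=\xi$ for $|\xi|\ge4\beta$, and $\partial_\xi r_0=1$ for $|\xi|\le1$. Direct differentiation gives
$$\nabla_\zeta\big[\Lambda\langle\zeta,\zeta'\rangle-r_0'^2\big]_{\zeta=0}=\Lambda F'\qquad\text{if }\varrho'\le1.\tag{7}$$

Subscripts $i,j$ now denote levels. The actual coordinates of $x,y$ at level $j$ are $\theta^j$ times the *level variables* above. Define
$$\phi=\sum_{j=0}^{J-1}\theta^{2j}\big[\Lambda\langle\zeta_j,\zeta_j'\rangle+E_j-E_j'\big],\qquad\varrho_j=\sum_{i<j}\theta^{2(i-j)}\|F_i\|^2,\tag{8}$$
and define $\varrho_j'$ from the $F_i'$ in the same way.

**Lemma 4.5.** *Uniformly in $q$ and $J$, the function (8) has the following properties.*

*(a) It is smooth, with $L_{xx}\le C_\theta(m+\ell')$, $L_{yy}\le C_\theta(m'+\ell)$ and $L_{xy}^2\le C_\theta(m+m')$.*

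*(b) It satisfies Assumption 2.2 with $\mu_x=\mu_y=c_\theta$.*

*(c) If $\xi_{J-1}=0$, then $f(x)-f^*\ge c_\theta\theta^{2J}$.*

*Proof.* We first record how the levels interact. The term $E_j$ is locally independent of $\varrho_j$ unless $\varrho_j\in[1,16]$. Since $\varrho_{j+1}\ge\theta^{-2}\varrho_j$, at most one level is *exceptional* in this sense at any point. Also $|\partial_\varrho E|\le C$. When $\varrho_j\le16$, the first two derivatives of $\varrho_j$ in the actual coordinates are $O(\theta^{-j})$ and $O(\theta^{-2j})$.

**Part (a).** Consider the squared norm that has weight $m$ on $(u,\xi)$ and weight $1$ on all other level variables and on $\varrho$. The first derivatives of $r$ and $\alpha$ are bounded. Their second derivatives are bounded by $C_\theta$ in this norm. Moreover, $r$ is bounded wherever its Hessian is nonzero.

By Lemma 4.3(b,c), the Hessian of $E+\theta^3\sum_kM(z^k)$ is bounded by $C_\theta$ in this norm. So the $xx$, $xy$ and $yy$ blocks of the Hessian of $E$ are bounded by $C_\theta m$, $C_\theta\sqrt m$ and $C_\theta\ell$. The term $E'$ is symmetric. The levels contribute block-diagonally, apart from one exceptional level for each player, which obeys the same bounds by the chain rule.

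**Part (b).** By symmetry, it suffices to fix $y$ and treat $\phi(\cdot,y)$.

*Step 1: removing the locks.* Up to a constant, $\phi=\tilde\phi+\sum_j\theta^{2j}R_j'$, where
$$\tilde\phi=\sum_j\theta^{2j}\big[h_j+Q_j+m\|(u_j)_-\|^2\big],\qquad Q=r^2-P(u,z,\alpha^2)+P(u,z,0),$$
$$h=\tfrac12\|\zeta\|^2+\Lambda\langle\zeta,\zeta'\rangle-r_0'^2+\tilde h,\qquad\tilde h=r_0'^2-r'^2+\pi(u')\alpha'^2.$$
The function $\tilde h$ depends only on $(\zeta,\xi)$ and vanishes for $|\xi|\ge1$. It is $O(\theta)$ together with its first two derivatives.

The function $\tilde\phi$ does not depend on $z'$. By Lemma 4.3(a), the value and the squared gradient norm of $\sum_j\theta^{2j}R_j'\ge0$ are at most $C_\theta\|\nabla_{z'}\phi\|^2$. It is therefore enough to prove the PL-condition for $\tilde\phi$.

*Step 2: a reference function.* Let $\mathcal B=\sum_j\theta^{2j}(h_j+r_{0,j}^2)$. Replace the coordinates $\theta^j\xi_j$ by $\theta^jr_{0,j}$. This change is triangular and invertible, because $\partial_\xi r_0\in[1/3,2]$.

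The $j$-th component of this map, and of its inverse, has first derivative $O(1)$ and second derivative $O(\theta^{-j})$. It depends locally only on level $j$, unless $j$ is exceptional. In the new coordinates, $\sum_j\theta^{2j}\tilde h_j$ thus has Hessian $O(\theta)$, and the rest of $\mathcal B$ is $\frac34$-strongly convex. Hence, in the actual coordinates,
$$\mathcal B-\min\mathcal B\le C\|\nabla\mathcal B\|^2.\tag{9}$$

*Step 3: the gradient near an obstacle.* Suppose that some $\gamma_j$ is positive, and let $j$ be the first such level. We claim that
$$\|\nabla\tilde\phi\|\ge\theta^{j+5}.\tag{10}$$
Assume the contrary. Put $S=\|\nabla_\zeta Q_j\|+|\partial_\varrho Q_j|$, computed in level variables, so that $S\le C$. We first show that $S\ge c$.

For $i<j$ we have $\gamma_i=0$ and $\varrho_i<1$. So $Q_i$ agrees with $r_{0,i}^2$ to first order. Let $G_i=\|\nabla_{\zeta,\xi}(h_i+r_{0,i}^2)\|$ for $i<j$, and let $G_j=\|\nabla_\zeta h_j\|$. Later levels change the actual gradient in levels up to $j$ by $O(\theta^{j+1})$. Therefore
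$$\sum_{i\le j}\theta^{2(i-j)}G_i^2\le C(S+\theta)^2.\tag{11}$$

Fix $i<j$. The $\xi$-derivative gives $|r_{0,i}|\le C\theta$, and $\varrho_j<16$ gives $\|F_i\|\le4\theta$. If $|\xi_i|\le4$, then either $\|\zeta_i\|\le20$ and $r_{0,i}\ge\beta-5$, or $\|F_i\|=\|\zeta_i\|>20$. Both are impossible, so $|\xi_i|>4$. It follows that $F_i=\zeta_i$ and that $\tilde h_i$ vanishes locally. Hence $|r_{0,i}|+\|\nabla_\zeta h_i\|\le CG_i$.

Let $k\le j$ be the largest index with $\varrho_k'\le1$, and put $\|v\|_*^2=\sum_{i\le k}\theta^{2(i-j)}\|v_i\|^2$. Then
$$\|\zeta\|_*^2\le\varrho_j+\|\zeta_j\|^2<81^2,\qquad\|F'\|_*\ge1/4.$$
For $k<j$, the second bound follows from $\varrho_{k+1}'>1$. For $k=j$, it follows from Lemma 4.4(b), since $\gamma_j>0$ forces $|\xi'|<1$ and $|\zeta_q'|<1/2$ at that level. By (7) and the Hessian bound on $r_0'^2$,
$$\|\nabla_\zeta h\|_*\ge\Lambda/4-\tfrac54\cdot81-C\theta\ge1.$$
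With (11), this gives $S\ge c$.

We now work at level $j$. Since $S>0$, we have $r\ne0$, and
$$dQ=2r\omega\,dr-2\gamma s(r)^2\,\partial_AP\,d\gamma-\langle\nabla_uP,du\rangle,\qquad\omega=1-\gamma^2\,\partial_AP\,\frac{s(r)s'(r)}r.$$
The last fraction lies in $[0,1]$. Lemma 4.3(c) thus gives $1-\gamma\le\omega+C\theta$ and $|\omega|\le2$. Applying (6) to $1-\gamma$, we obtain
$$c\le S\le C\min\{|r|,1\}\sqrt{|\omega|+\theta}.$$
Hence $|r|\ge c$ and $\omega\ge c$.

Since (10) fails, the $\xi$-derivative gives $2r\omega\,\partial_\xi r=O(\theta)$. So $\partial_\xi r=O(\theta)$. As $\partial_\xi r_0\ge1/3$, this requires $|\xi|\le4\theta^5/m$. In that range,
$$\partial_\xi r=1-\gamma(1-\operatorname{step}(\bar u_m))\,d'_{\theta^5/m}(\xi).$$
Therefore $\gamma\ge1-C\theta$ and $\bar u_m<1$. Also $|r|\le3\beta$, so $s(r)=r$. Consequently $\alpha^2\ge c$ and $\partial_AP\le1-c$.

If some coordinate of $\bar u$ is below $-1$, the corresponding derivative of $Q+m\|u_-\|^2$ is at most $-2$, by Lemma 4.3(c). Otherwise Lemma 4.3(d) gives a coordinate in which this derivative is at most $-c\theta^4+C\theta^5<-\theta^5$. The variable $u$ enters no other term. Both cases contradict our assumption, and (10) follows.

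*Step 4: the PL inequality.* Lemma 4.3(c) gives, at every point,
$$\sum_j\theta^{2j}m\|(u_j)_-\|^2\le\|\nabla_u\tilde\phi\|^2.$$
If all $\gamma_j$ vanish, then $\sum_j\theta^{2j}(h_j+Q_j)$ and $\mathcal B$ have the same value and gradient. Otherwise, with $j$ as in Step 3, their values differ by $O(\theta^{2j})$ and their $(\zeta,\xi)$-gradients differ by $O(\theta^j)$. In both cases, (9) and (10) give
$$\tilde\phi-\min\mathcal B\le C_\theta\|\nabla\tilde\phi\|^2.$$

It remains to check that $\inf\tilde\phi\ge\min\mathcal B$. The function $\tilde\phi$ is smooth and bounded below. By (6), its gradient tends to zero along any minimizing sequence. By (10), all $\gamma_j$ eventually vanish along that sequence, and then $\tilde\phi\ge\mathcal B$.

**Part (c).** At a stationary point of $\phi$, Steps 1 and 3 give $\gamma_j=\gamma_j'=0$ for all $j$. The derivatives in $\xi_j,\xi_j'$, taken from the last level backwards, give $r_{0,j}=r_{0,j}'=0$. The derivatives in $\zeta_j,\zeta_j'$ then give $\zeta_j+\Lambda\zeta_j'=0$ and $\Lambda\zeta_j-\zeta_j'=0$. So $\zeta_j=\zeta_j'=0$.

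By induction on $j$, we get $\varrho_j=0$, $\xi_j=-\beta$ and $F_j=0$. By Lemma 2.3, every minimizer of $f$ is part of a stationary point, so it has $\xi_{J-1}=-\beta$. Now apply (3) to $f$. ∎

### 4.3. Proof of Theorem 4.1

Fix $\theta$. All constants are now absolute.

**Order of discovery.** Three statements hold at each level.

1. If $\zeta,\zeta'$ vanish from coordinate $k$ on, then their partial derivatives vanish from coordinate $k+1$ on. This follows from Lemma 4.4(c). We take $q$ larger than the number of gradient steps, so $\zeta_q,\zeta_q'$ stay zero.

2. Consider the list
$$u_1,\ z_0^1,\ z_1^1,\dots,z^1_{\ell/2},\ \{z^1_{\ell/2+1},\dots,z^1_\ell,\eta_1\},\ u_2,\ z_0^2,\dots$$
If one entry and all later entries vanish, then the partial derivatives in all later entries vanish. The same holds for the primed list. Indeed:
   - For $u_k$, we have $B'(0)=0$, the function $p_k$ is locally zero, and $g_{k-1}$ multiplies $t-U(0,t)=0$.
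   - For $z_0^k$, we have $w_k=0$ and $\nabla_zG(0,0)=0$. For $z_1^k$, we have $\nabla M(0)=0$.
   - For the other $z_j^k$, the term containing $d$ cancels the derivative of $(v_j-z_0)^2$.
   - For $\eta_k$, we have $e^2\ge z_0^2/2$. So the last term of $M$ cancels the derivative of $(\eta-z_0)^2$, and $\partial_\eta U(0,t)=0$.

3. Suppose that $\xi,\xi',u_m,u'_{m'},\zeta_q,\zeta_q'$ and all later levels vanish. Then the derivatives in $\xi,\xi'$ and in all later levels vanish. Indeed, $\|F\|,\|F'\|\ge1/2$, so all later levels have $\varrho,\varrho'>16$ and contribute no gradient. Also $\partial_\xi r=1-\gamma$, and $\gamma=1$ wherever $r\ne0$. The same holds with primes.

Thus, before $\xi_{J-1}$ becomes nonzero, a zero-respecting method passes the levels one after another. At each level it traverses $m-1$ locks of length $\ell$, or $m'-1$ locks of length $\ell'$. This takes at least
$$cJ\min\{m\ell,\ m'\ell'\}\tag{12}$$
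gradient steps.

At the origin, only the first coordinates of $\zeta,\zeta',u,u'$ at level $0$ can have nonzero derivatives, and these are bounded. So $\operatorname{Gap}(0,0)\le C$.

**Choice of parameters.** Suppose that all three condition numbers exceed a large constant. With small enough proportionality constants, choose
$$\ell\asymp\kappa_y,\qquad\ell'\asymp\kappa_x,\qquad m\asymp\min\{\kappa_x,\kappa_{xy}\},\qquad m'\asymp\min\{\kappa_y,\kappa_{xy}\}.$$
Rescale $\phi$, $x$ and $y$ to obtain the prescribed $\Delta,\mu_x,\mu_y$. By Lemma 4.5, the problem has the prescribed Lipschitz constants. Its gap is at least $c\Delta\theta^{2J}$ while $\xi_{J-1}=0$. Take $J=\lfloor c\ln(\Delta/\varepsilon)\rfloor$. Then (12) is of order
$$\min\{\kappa_x\kappa_y,\ \kappa_x\kappa_{xy},\ \kappa_y\kappa_{xy}\}\ln(\Delta/\varepsilon).$$
If some condition number is bounded, this minimum is $O(\kappa_x+\kappa_y)$. So it remains to obtain the terms $\kappa_x$ and $\kappa_y$.

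**The uncoupled terms.** For gradients these follow from [11]. We give an instance that also serves for communication. Take $J$ locks of length $\ell\asymp\kappa_x$, substitute $z_0^1=1$ and $z_0^j=\eta_{j-1}/2$, and put $D_j=\eta_j-z_0^j$. Let
$$\phi=\sum_j\big[D_j^2+M(z^j)\big]-\tfrac12y^2.$$
We have $\partial_{\eta_j}\phi=2D_j-D_{j+1}+O(e_j+e_{j+1})$, with $D_{J+1}=e_{J+1}=0$. So Lemma 4.2(a) gives the PL-condition with an absolute constant.

The locks are discovered in order, as in statement 2. While $\eta_J=0$, we have $\sum_j2^{j-J}D_j=-2^{1-J}$, so the gap is at least $c4^{-J}$. This gives $c\kappa_x\ln(\Delta/\varepsilon)$ steps. Exchanging the players gives the term $\kappa_y$.

**Part (i).** We use [13, Lemma 2.2], the two-block form of the reduction in [14]. It states the following for every deterministic method and finite horizon. There is a zero-respecting method such that, for every smooth $\phi$, its queries on $\phi$ are the images under $(\mathbf U^\top,\mathbf V^\top)$ of the first method's queries on $\phi(\mathbf U^\top x,\mathbf V^\top y)$, for some matrices $\mathbf U,\mathbf V$ with orthonormal columns. This substitution preserves all constants and the gap, which proves (i).

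**Part (ii).** We combine the even–odd splitting of [20] with the moving-star network of [21]. Let $\phi_B$ be the contribution to $\phi$ of all terms $M_j$ with even $j$, and let $\phi_A=\phi-\phi_B$.

Split $n=3\lfloor1/(3\lambda)\rfloor$ nodes into three equal groups, holding $3\phi_A$, $0$ and $3\phi_B$. In the uncoupled instance, split only the lock part and give the quadratic term to every node. After adjusting absolute constants, $H=1$. The local gradients at the origin are bounded before rescaling, so $\Delta$ keeps its order.

In every $\tau$-th round the graph is a star, and its center runs cyclically through the middle group. The mixing matrix is $I-\mathcal L/n$, where $\mathcal L$ is the graph Laplacian. In all other rounds it is $I$. Assumption 2.4 holds because $1/n\ge\lambda$.

Suppose that a coordinate first appears in one outer group. In each of the next $n/3$ star rounds, the center does not know it at the start of the round. So it takes at least $\tau n/3$ rounds to reach the other outer group.

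Among $z_1,\dots,z_{\ell/2}$ in a lock, only $\phi_A$ can reveal an odd coordinate and only $\phi_B$ an even one. Each must be queried at a point where the preceding coordinate is nonzero. Hence every traversed lock requires $\ell/2-1$ successive crossings. This multiplies both gradient bounds by $c\tau/\lambda$. ∎

**Remark 2.** For $L_{xy}^2\le L_{xx}L_{yy}$, Theorems 3.2 and 4.1 match up to absolute constants in gradient steps. For bounded $H$, they also match in communication rounds. The robust least squares problem of [1] lies in this range when its penalty parameter is at least $2$, because $\|A^\top B\|_{\rm op}\le\|A\|_{\rm op}\|B\|_{\rm op}$.

## 5. Conclusion

We determined how the cost of a two-sided PL saddle-point problem depends on its three condition numbers when $L_{xy}^2\le L_{xx}L_{yy}$. Per digit of accuracy, the number of gradient steps is of the order of the largest condition number plus the product of the other two. A single-loop method attains this over time-varying networks, without assuming that the local problems share solutions.

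The lower bounds use high dimension and cover deterministic or zero-respecting methods, as stated in Theorem 4.1. We do not claim optimality for $L_{xy}^2>L_{xx}L_{yy}$, for the factor $\log H$, or for the error term caused by inexact gradients.

## Appendix A. Proof of Lemma 4.2

**(a)** Let $\mathbf e=(v_j-z_0)_{j\ge1}/\sqrt\ell$. Expand the last product in $M$. Each term containing $d$ then has the form $z_0^2\Psi(v/z_0)$, where $v$ is one of $(v_{j-1},v_j)$, $\eta$ or $(\eta,\mathbf e)$. The support and the first two derivatives of $\Psi$ are bounded by absolute constants. Such a term has bounded Hessian in $(z_0,v)$. Summing with the weights $1/\ell$ gives
$$|\ddot M|\le C\Big(\dot z_0^2+\dot\eta^2+\ell\sum_{j\ge1}\dot z_j^2\Big),$$
and the same bound holds for sums of distinct $M_j$.

The term containing $d$ in $M_j$ is nonzero only if $|v_j|<|z_0|/2$. The last term of $M$ is nonzero only if $z_0^2<8e^2$. So $|M-e^2|\le Ca_0e^2$. Applying (6) in the variables $(z_0,\eta)$ gives $|\partial_{z_0}M|+|\partial_\eta M|\le Ce$.

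For $j\ge1$, differentiation gives
$$\partial_{z_j}M=2(1+O(a_0))(v_j-z_0)+2z_0\,d'(v_j/z_0)\,\chi(8v_{j-1}/z_0).$$
Let $I=\{j\ge1:|v_j|<|z_0|/2\}$. The last term vanishes for $j\notin I$ and for $j=\min I$. For these indices, $|\partial_{z_j}M|\ge|v_j-z_0|$. For all $j\in I$, the number $|v_j-z_0|$ lies between $|z_0|/2$ and $3|z_0|/2$. Hence $e^2\le9\|\nabla_{z_1,\dots,z_\ell}M\|^2$.

**(b)** Let $g=\theta^{-3}\|\nabla_zR\|$. By (a), $e\le3g$. The function $z_0-\sqrt t\chi(z_0/\sqrt t)$ vanishes at $z_0=\sqrt t$ and has slope in $[1/2,3/2]$. So, for some $b\in[1/2,9/2]$,
$$b(z_0-\sqrt t)-2(\eta-z_0)=O(g),\qquad2(\eta-z_0)+\theta^{-3}w\,\partial_\eta U=O(g).$$
Multiply these relations by $z_0-\sqrt t$ and $\eta-\sqrt t$, and add them. Since $(\eta-\sqrt t)\partial_\eta U\ge0$, we get $|z_0-\sqrt t|+|\eta-\sqrt t|\le Cg$. Finally, $U\le4(\eta-\sqrt t)^2$, so $R\le Cg^2$. ∎

## Appendix B. Proof of Lemma 4.3

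We have $\sum_kw_k\le1$. If $\bar u_k\ge2$, then $mp_k\ge c\theta$. So $0\le g_k\le C\theta^2$ and $0\le\pi\le C\theta$.

Each of $G(z,t)-G(z,0)$, $U$ and $t-U$ has the form $Y(v,t)=t\Psi(v/\sqrt t)$, where $v$ is $z_0$ or $\eta$. Here $\Psi$ is bounded, and $\Psi'$ is Lipschitz with compact support. Consequently
$$|Y|\le Ct,\qquad|Y_v|\le C\sqrt t,\qquad|Y_t|+|Y_{vv}|+\sqrt t\,|Y_{vt}|+t|Y_{tt}|\le C.\tag{13}$$
Put $t_k=\alpha^2w_k$. To cover points with $t_k=0$ in the second-derivative bounds below, replace $t_k$ by $t_k+\iota$ and pass to the uniform limit $\iota\downarrow0$.

**(a)** Lemma 4.2(b) gives $0\le R\le C_\theta\|\nabla_zP\|^2$. By (13), $|\partial_\alpha^2R|\le C\sum_kw_k\le C$ for all real $\alpha$. Now use (6).

**(b)** Write $p_k=1-e^{-a_k}$. Then $|\ddot a_k|+|\ddot p_k|\le Cm\dot u_k^2$. By (6),
$$\dot a_k^2\le Cma_k\dot u_k^2,\qquad\dot p_k^2\le Cmp_k\dot u_k^2.$$
For $V_k=\sum_{j>k}a_j$, this gives $\dot V_k^2\le CmV_k\|\dot u\|^2$ and $|\ddot V_k|\le Cm\|\dot u\|^2$.

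Since $w_k=p_ke^{-V_k}=\int_{V_k}^{V_{k-1}}e^{-t}dt$, we have $\sum_kw_kV_k\le1$. Differentiating $w_k$ gives
$$\sum_k\Big(\frac{\dot w_k^2}{w_k}+|\ddot w_k|\Big)\le C\sum_k\Big(\frac{\dot p_k^2}{p_k}+|\ddot p_k|+w_k\dot V_k^2+w_k|\ddot V_k|\Big)\le Cm\|\dot u\|^2,$$
where $0/0=0$. Thus
$$\sum_k\big(\dot t_k^2/t_k+|\ddot t_k|\big)\le C(m\|\dot u\|^2+\dot\alpha^2).$$
By (13), $|\ddot Y|\le C(\dot v^2+\dot t^2/t+|\ddot t|)$. This handles all terms $Y(v,t_k)$.

For the products $g_k(t_k-U)$, note that $g_k$ and its first two derivatives in $\bar u$ are at most $C_\theta/(mp_k)$. Hence
$$p_k(\dot g_k^2+|\ddot g_k|)\le C_\theta m(\dot u_k^2+\dot u_{k+1}^2).$$
Since $t_k\le Cp_k$, the product rule and (13) give the required bound. The remaining terms are a quadratic form in $z$ with bounded Hessian, and $\alpha^2$ times a sum of terms $B/m$. They satisfy the bound directly.

**(c)** For $t_k>0$, put $b_k=\partial_tU(\eta_k,t_k)=\big(1-(\eta_k)_+^4/t_k^2\big)_+$, and put $b_k=0$ otherwise. Then $0\le b_k\le1$ and $U(\eta_k,t_k)\le b_kt_k$. With $\nu=1-\sum_kw_kb_k\in[0,1]$, we have
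$$\partial_AP=1-\nu+O(\theta).$$
If $\bar u_k\le1$, then $p_k$ and $g_k$ have zero derivative in $u_k$. The only contributions to $\partial_{u_k}P$ come from the terms $B$ and from $g_{k-1}(t_{k-1}-U)$. All of them are nonnegative.

**(d)** The assumption gives $\nu\ge2\theta$. If all $\bar u_k\le1$, then $\partial_{u_1}P\ge\theta^3A$.

Otherwise let $k<m$ be the largest index with $\bar u_k>1$. Then $w_k=p_k$, and $w_j=0$ for $j>k$. With $a_k'=\frac\theta2\operatorname{step}(\bar u_k-1)$, we have
$$\partial_{u_k}w_k=a_k'(1-p_k),\qquad\partial_{u_k}w_j=-a_k'w_j\quad(j<k).$$
The terms $\theta^3G$, $g_j(t_j-U)$ and $\theta^3AB/m$ contribute $O(\theta^3A)$ to $\partial_{u_k}P$. Therefore
$$\partial_{u_k}P=A\Big[\theta B'(\bar u_k)+\frac\theta2\operatorname{step}(\bar u_k-1)(\nu-1+b_k)+O(\theta^3)\Big].$$
There are three cases.

- If $\bar u_k\le3$, the bracket is at least $\theta/2-C\theta^3$.
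- If $\bar u_k>3$ and $b_k\ge1-\theta$, it is at least $\theta^2/2-C\theta^3$.
- If $\bar u_k>3$ and $b_k<1-\theta$, we use the next coordinate. Since $|\bar u_{k+1}|\le1$,
$$\partial_{u_{k+1}}P\ge\theta^3A\big(1-U(\eta_k,t_k)/t_k\big)\ge\theta^4A.$$

Each case gives the claim for small $\theta$. ∎

## Appendix C. Proof of Lemma 4.4

Put $\zeta_0=1$ and $t_k=\sum_{i=k}^q\zeta_i^2$. For $1\le k\le q$, define
$$S_k(\zeta)=2\operatorname{sat}(\zeta_{k-1})\chi(t_k),\qquad Z(\zeta)=\chi(\|\zeta\|^2/100)\,S(\zeta).$$

**(a)** Only indices with $t_k\le4$ contribute. Over these indices, $\sum\operatorname{sat}(\zeta_{k-1})^2\le16+4$, so $\|S\|\le9$. For the same indices, $|\dot t_k|\le4\|\dot\zeta\|$ and $|\ddot t_k|\le2\|\dot\zeta\|^2$. The derivative bounds follow from the product rule.

**(b)** If $\|\zeta\|\ge10$, use $\|Z\|\le9$. Otherwise $Z=S$. Let $j\ge0$ be the largest index with $t_j\ge1$. Then $j<q$ and $\sum_{k>j}\zeta_k^2<1$. Since $\operatorname{sat}(t)^2\ge\min\{t^2,1\}$,
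$$\sum_{k>j}S_k^2=4\sum_{i=j}^{q-1}\operatorname{sat}(\zeta_i)^2\ge4(1-\zeta_q^2)\ge3.$$
So $\|\zeta+Z(\zeta)\|\ge\sqrt3-1>1/2$.

**(c)** For $i>k$, the component $Z_i$ contains the factor $\operatorname{sat}(\zeta_{i-1})=0$. For $l\le k<i$, the derivative $\partial_iZ_l$ is a multiple of $\zeta_i=0$. ∎
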